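# A short proof of Ha's directional derivative estimates for set-valued maps, with applications in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

T. X. D. Ha defined a directional derivative for set-valued maps by means of a Hausdorff-type distance and, for convex maps, compared it with the coderivative through two estimates and a subdifferential formula. We give a short proof of this result. The key observation is that a compact-valued cone-convex map takes a single value at any point where the derivative exists. Two applications of the Hahn–Banach theorem then finish the proof. For cone-convex maps between Banach spaces with nonempty compact values everywhere, differentiable at the given point in every direction, we obtain exact formulas. No semicontinuity, interior point of the cone or finite dimension is needed for them. We also recover Ha's optimality conditions under the original hypotheses.

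**Key Words:** Set-valued map, directional derivative, coderivative, signed distance, optimality condition

**Mathematics subject classifications (MSC 2020):** 49J53, 90C46

## 1 Introduction

In Kuroiwa's approach to set optimization [9], the values of an objective map $F$ are compared as sets, by relations derived from an ordering cone $K$. Ha [3] developed a first-order calculus for this approach. There the quotients $(F(x+td)-F(x))/t$ are formed with the algebraic difference, and their limit is taken in a distance built from the signed distance of Hiriart-Urruty [8]. Related slopes, scalarizations and higher-order derivatives are studied in [4, 5, 6].

No statement of [3] is labelled a theorem. We take as its main result Proposition 4.6, which extends to set-valued maps the relation between the steepest descent rate of a convex function and its subdifferential (see [13] for the scalar case). The proof in [3], the only one known to us, has three parts: a direct estimate of coderivative elements, a set-valued penalization along an interior vector of $K$, and a calculation combining earlier results on marginal functions with the subdifferential rule for a supremum.

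We show that the hypotheses force $F(x)$ to be a single point, a fact that we have not seen recorded. The supremum over $F(x)$ then disappears, and the result becomes a statement about one real convex function. The proof consists of Lemma 4.1 and Proposition 4.1. It yields equalities, replaces Ha's constant $\xi\le1$ by $1$, and requires $K$-convexity rather than a convex graph. The last point matters, because the maps satisfying the original hypotheses turn out to be affine (Remark 4.1). The same tools give the optimality conditions [3, Props. 5.1–5.3]. No result of [3] is used.

Section 2 collects standard facts. Section 3 identifies Ha's distance with a uniform distance between functions. Section 4 proves the main result, and Section 5 treats minimizers and maximizers.

## 2 Notation and auxiliary results

Let $X$ and $Y$ be nonzero real Banach spaces, and let $K\subset Y$ be a pointed closed convex cone. We write $y\le z$ for $z-y\in K$, and $\operatorname{Min}(A)$ for the set of minimal points of $A\subset Y$. Sums and differences of sets are algebraic, and $\operatorname{dist}(0,\emptyset)=+\infty$. The signed distance to $-K$ is
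$$\Delta(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K)).$$
It is sublinear and $1$-Lipschitz, and $\Delta(y)\le0$ if and only if $y\le0$; see [8, 12]. In particular, $y\le z$ implies $\Delta(y)\le\Delta(z)$.

If $g:X\to\mathbb R$ is convex, then $g'(x;\cdot)$ is finite and sublinear, and $\partial g(x)=\{x^*\in X^*\mid x^*\le g'(x;\cdot)\}$; see [14]. We use the Hahn–Banach theorem in its sandwich form.

**Lemma 2.1** (Mazur–Orlicz [11]). *Let $p$ be a real sublinear function on a vector space $Z$. Let $C\subset Z\times\mathbb R$ be a nonempty convex set such that $r\le p(z)$ for all $(z,r)\in C$. Then there is a linear function $\ell\le p$ such that $r\le\ell(z)$ for all $(z,r)\in C$.*

A set $A\subset Y$ is *$K$-bounded* if $A\subset M+K$ for a bounded set $M$. It is *$K$-compact* if every cover of $A$ by sets $U+K$, with $U$ open, has a finite subcover. Compact sets are $K$-compact. The following facts are standard [10], and we prove them for completeness.

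**Lemma 2.2.** *Let $A\subset Y$ be nonempty and $K$-compact. Then*

*(i) $A$ is $K$-bounded;*

*(ii) $\inf_{a\in A}\Delta(a-y)\le0$ if and only if $y\in A+K$;*

*(iii) $A+K=\operatorname{Min}(A)+K$.*

*Proof.* All the covers below consist of open sets stable under addition of $K$.

(i) Cover $A$ by the increasing sequence of sets $\{v\mid\|v\|<n\}+K$.

(ii) The "if" part is clear. If $y\notin A+K$, the increasing sequence of sets $\{v\mid\Delta(v-y)>1/n\}$ covers $A$, so one of them contains $A$.

(iii) Suppose that a chain in $A$ has no lower bound in $A$. Then the sets $Y\setminus(c-K)$, with $c$ in the chain, cover $A$. But finitely many of them miss the least of the corresponding points $c$, a contradiction. By Zorn's lemma, every point of $A$ lies above a minimal one. □

For nonempty $A,B\subset Y$, the set relations we use are
$$A\preceq_lB\iff B\subset A+K,\qquad A\preceq_uB\iff A\subset B-K,$$
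$$A\preceq_cB\iff A-B\subset-K,\qquad A\preceq_pB\iff (A-B)\cap(-K)\ne\emptyset .$$
When $\operatorname{int}K\ne\emptyset$, the strict relations $\prec_l,\prec_u,\prec_c,\prec_p$ are obtained by replacing $K$ with $\operatorname{int}K$. Each of the first four relations implies $\preceq_p$, and each strict one implies $\prec_p$.

A map $F:X\rightrightarrows Y$ is *convex* if its graph $\operatorname{gr}F$ is convex. It is *$K$-convex* if
$$\operatorname{epi}F:=\{(u,v)\mid v\in F(u)+K\}$$
is convex. Convex maps are $K$-convex.

## 3 The Hausdorff-type distance

For a nonempty $K$-bounded set $A$, put
$$\varphi_A(y):=\inf_{a\in A}\Delta(a-y),\qquad M_A:=\sup_{a\in A}\Delta(-a)<+\infty .$$
Since $\Delta(-y)\le\Delta(a-y)+\Delta(-a)$, we have
$$\Delta(-y)\le\varphi_A(y)+M_A. \tag{1}$$
Thus $\varphi_A$ is finite. It is nonpositive on $A+K$, and by the monotonicity of $\Delta$ it depends only on $A+K$.

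**Definition 3.1** ([3]). For nonempty $K$-bounded sets $A,B$, let
$$h(A,B):=\sup_{b\in B}\varphi_A(b),\qquad d_K(A,B):=\max\{h(A,B),h(B,A)\}.$$

The next identity is the analogue of the classical expression of the Hausdorff distance through distance functions [1]. A related Lipschitz estimate for the Gerstewitz function appears in [7, Thm. 3.4].

**Proposition 3.1.** *For nonempty $K$-bounded sets $A,B$,*
$$d_K(A,B)=\sup_{y\in Y}|\varphi_A(y)-\varphi_B(y)|.$$

*Proof.* For $b\in B$ and $y\in Y$, sublinearity gives
$$\varphi_A(y)\le\varphi_A(b)+\Delta(b-y)\le h(A,B)+\Delta(b-y).$$
Hence $\varphi_A-\varphi_B\le h(A,B)$. Conversely, $\varphi_A(b)\le\varphi_A(b)-\varphi_B(b)$ for $b\in B$. Therefore $h(A,B)=\sup_Y(\varphi_A-\varphi_B)$. Now interchange $A$ and $B$. □

Consequently $d_K$ is a pseudometric. By Lemma 2.2(ii), two $K$-compact sets are at distance zero exactly when $A+K=B+K$.

## 4 The directional derivative and the coderivative

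In the rest of the paper, $F:X\rightrightarrows Y$ has **compact values** and $x\in\operatorname{dom}F$. A direction $d$ is *admissible* if $x+td\in\operatorname{dom}F$ for all small $t>0$. For such $d$, write
$$Q_t:=\frac{F(x+td)-F(x)}{t}.$$

**Definition 4.1** ([3]). If $d_K(Q_t,A)\to0$ as $t\downarrow0$ for some nonempty $K$-compact set $A$, then $F$ has the *directional derivative* $DF(x,d):=\operatorname{Min}(A)$.

The limit determines $A+K$, and hence $\operatorname{Min}(A)=\operatorname{Min}(A+K)$. By Lemma 2.2 and Proposition 3.1, the set $D=DF(x,d)$ is nonempty and $K$-bounded, and
$$\varepsilon_t:=\sup_Y|\varphi_{Q_t}-\varphi_D|\to0,\qquad \{y\mid\varphi_D(y)\le0\}=D+K. \tag{2}$$

The first assertion below is the key step. The second is [3, Prop. 4.4(ii)], and it comes from the same calculation.

**Lemma 4.1.** *Suppose that $F$ is $K$-convex, $x+d\in\operatorname{dom}F$, and $D=DF(x,d)$ exists. Then $F(x)$ is a singleton and $F(x+d)-F(x)\subset D+K$.*

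*Proof.* Take $y,z\in F(x)$, $w\in F(x+d)$ and $0<t<1$. By $K$-convexity, $y+t(w-y)\in F(x+td)+K$. Thus
$$b_t:=\frac{y-z}{t}+(w-y)\in Q_t+K,\qquad\text{and so}\qquad\varphi_D(b_t)\le\varepsilon_t .$$
For $z=y$, this and (2) give $w-y\in D+K$. For arbitrary $z$, (1) gives
$$\Delta\big(z-y-t(w-y)\big)=t\,\Delta(-b_t)\le t(\varepsilon_t+M_D).$$
Letting $t\downarrow0$, we get $z\le y$. By symmetry $y\le z$, and since $K$ is pointed, $y=z$. □

We now introduce the objects in Ha's result. For $z\in F(x)$ and $y^*\in Y^*$, let
$$D^*F(x,z)(y^*):=\{x^*\in X^*\mid\langle x^*,u-x\rangle\le\langle y^*,v-z\rangle\ \text{ for all }(u,v)\in\operatorname{gr}F\}.$$
For a closed convex map this is the coderivative of convex analysis. Put
$$g(u):=h(F(u),F(x)),\qquad \sigma(d):=\frac{\sup_{v\in DF(x,d)}(-\Delta(v))}{\|d\|}\quad(d\ne0),$$
$$\Theta_1(x):=\bigcup_{y,z\in F(x)}\ \bigcup_{y^*\in\partial\Delta(z-y)}D^*F(x,z)(y^*).$$
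Let $\Theta_0(x)$ be the same union restricted to the pairs $y,z$ with $\Delta(z-y)=\varphi_{F(x)}(y)=g(x)$. This is the set whose convex hull appears in [3, (8)].

**Proposition 4.1** (main result). *Suppose that $F$ is $K$-convex and compact-valued, $\operatorname{dom}F=X$, and $DF(x,d)$ exists for every $d\neq0$. Then*

*(i) $\partial g(x)=\Theta_1(x)=\Theta_0(x)$;*

*(ii) $\operatorname{dist}(0,\partial g(x))=\max\{0,\ \sup_{d\ne0}\sigma(d)\}$;*

*(iii) if $\operatorname{dist}(0,\partial g(x))>0$, then*
$$\operatorname{dist}(0,\partial g(x))=\sup\{\sigma(d)\mid d\ne0,\ F(x+d)\preceq_lF(x)\}.$$

*Proof.* By Lemma 4.1, after translations in $X$ and $Y$ we may assume that $x=0$ and $F(0)=\{0\}$. Then
$$g(u)=\varphi_{F(u)}(0)=\inf\{\Delta(v)\mid(u,v)\in\operatorname{epi}F\}.$$
So $g$ is finite and convex, and $g(0)=0$.

(i) The only pair in either union is $y=z=0$. Hence $\Theta_0(0)=\Theta_1(0)$, and $x^*\in X^*$ belongs to this set exactly when there is a linear function $y^*\le\Delta$ with
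$$\langle x^*,u\rangle\le\langle y^*,v\rangle\quad\text{for all }(u,v)\in\operatorname{gr}F.$$
(Such a $y^*$ is continuous, because $\Delta\le\|\cdot\|$.) This condition implies $x^*\le g$, that is, $x^*\in\partial g(0)$. Conversely, if $x^*\le g$, then Lemma 2.1, applied to $\Delta$ and the convex set $\{(v,\langle x^*,u\rangle)\mid(u,v)\in\operatorname{epi}F\}$, provides such a $y^*$.

(ii) Let $p:=g'(0;\cdot)$. Since $g(td)/t=\varphi_{Q_t}(0)$, (2) gives
$$p(d)=\varphi_{DF(0,d)}(0)=-\|d\|\,\sigma(d)\qquad(d\ne0). \tag{3}$$
Denote the right-hand side of (ii) by $s$. Every $x^*\in\partial g(0)$ satisfies $x^*\le p$, so $s\le\|x^*\|$ by (3). If $s=+\infty$, it follows that $\partial g(0)=\emptyset$, as required.

If $s<+\infty$, then $-s\|\cdot\|\le p$. Lemma 2.1, applied to $p$ and $\{(d,r)\mid r\le-s\|d\|\}$, provides a linear function $x^*$ with $-s\|\cdot\|\le x^*\le p$. Then $\|x^*\|\le s$ and $x^*\in\partial g(0)$.

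(iii) By (ii), the distance is the supremum of the positive values of $\sigma$. If $\sigma(d)>0$, then (3) gives $g(td)<0$ for small $t>0$. Hence $F(td)$ meets $-K$, which means $F(td)\preceq_lF(0)$. Also $\sigma(td)=\sigma(d)$ by (3). So restricting the directions does not change the supremum. □

**Corollary 4.1** ([3, Prop. 4.6]). *Suppose that $\operatorname{dom}F=X$, that $F$ is convex, upper semicontinuous and compact-valued, and that $DF(x,d)$ exists for every $d$.*

*(i) If $\Theta_1(x)\ne\emptyset$, then $\sigma(d)\le\operatorname{dist}(0,\Theta_1(x))$ for all $d\ne0$.*

*(ii) Suppose that $\operatorname{int}K\ne\emptyset$ and $\operatorname{dist}(0,\partial g(x))>0$, and put*
$$\xi:=\sup\{\operatorname{dist}(k,Y\setminus K)\mid k\in\operatorname{int}K,\ \operatorname{dist}(k,-K)=1\}.$$
*Then*
$$\xi\operatorname{dist}(0,\partial g(x))\le\sup\{\sigma(d)\mid d\ne0,\ F(x+d)\preceq_lF(x)\}.$$
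*If also $X=\mathbb R^n$, then $\partial g(x)$ is the convex hull of $\Theta_0(x)$.*

*Proof.* For $k$ as in the definition of $\xi$, we have $\operatorname{dist}(k,Y\setminus K)=-\Delta(-k)\le\Delta(k)=1$. Thus $\xi\le1$. Since $\partial g(x)$ is convex, all the assertions follow from Proposition 4.1. □

**Remark 4.1.** Under the hypotheses of Corollary 4.1, $F$ is a continuous affine map. Indeed, $F(x)=\{\bar y\}$ by Lemma 4.1, and the inclusion
$$\tfrac12F(x+u)+\tfrac12F(x-u)\subset\{\bar y\}$$
forces every value to be a singleton. A single-valued map with convex graph is affine, and upper semicontinuity makes it continuous. The passage from one singleton value to an affine map is due to Deutsch and Singer [2].

Proposition 4.1 has a wider scope. It applies to every convex function $f:X\to\mathbb R$, with $K=\mathbb R_+$. It also applies at $x=0$ to the set-valued maps $F(u)=Tu+\|u\|C$, where $T$ is linear and $C\subset K$ is nonempty, compact and convex.

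## 5 Conditions for minimizers and maximizers

Let $\preceq$ be one of the relations of Section 2.

**Definition 5.1** ([3]). The point $x$ is a *global*

- *ideal $\preceq$-minimizer* if $F(x)\preceq F(x')$,
- *ideal $\preceq$-maximizer* if $F(x')\preceq F(x)$,
- *strict $\preceq$-minimizer* if $F(x')\not\preceq F(x)$,

for all $x'\in\operatorname{dom}F\setminus\{x\}$. The *local* notions require this only for $x'$ near $x$.

We begin with the necessary conditions.

**Proposition 5.1** ([3, Prop. 5.1]). *Suppose that $D=DF(x,d)$ exists for an admissible direction $d\ne0$.*

*(i) If $x$ is a local ideal $\preceq_c$-minimizer, then $\{0\}\preceq_cD$.*

*(ii) If $x$ is a local ideal maximizer for $\preceq_l$, $\preceq_u$, $\preceq_c$ or $\preceq_p$, then $D\preceq_p\{0\}$.*

*Proof.* (i) For small $t$ we have $Q_t\subset K$, and so $\Delta(-v)\le\varphi_{Q_t}(v)$ for all $v$. For $v\in D$, (2) gives $\Delta(-v)\le\varphi_D(v)\le0$. Hence $D\subset K$.

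(ii) For small $t$ the set $Q_t$ meets $-K$, so $\varphi_{Q_t}(0)\le0$. By (2), $0\in D+K$. □

**Remark 5.1.** The proof also covers $d=0$, and the variant of $A\preceq_cB$ in [3] that allows $A=B$. The only new possibility is that $F(x+td)=F(x)$ for arbitrarily small $t$. For those $t$ we have $0\in Q_t$, which suffices for (ii). Moreover $(y-z)/t\in Q_t$ for all $y,z\in F(x)$, so the calculation in Lemma 4.1, with $w=y$, shows that $F(x)$ is a singleton. Then $Q_t=\{0\}$, which suffices for (i).

The sufficient conditions of [3] correspond to four choices of a set $P$. The second and fourth require $\operatorname{int}K\ne\emptyset$.

| $P$ | Meaning of $DF(x,d)\subset P$ | Conclusion about $x$ |
|---|---|---|
| $K$ | $\{0\}\preceq_cDF(x,d)$ | ideal $\preceq_c$-minimizer |
| $\operatorname{int}K$ | $\{0\}\prec_cDF(x,d)$ | ideal $\prec_c$-minimizer |
| $Y\setminus(-K)$ | $DF(x,d)\not\preceq_p\{0\}$ | strict minimizer for $\preceq_l,\preceq_u,\preceq_c,\preceq_p$ |
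| $Y\setminus(-\operatorname{int}K)$ | $DF(x,d)\not\prec_p\{0\}$ | strict minimizer for $\prec_l,\prec_u,\prec_c,\prec_p$ |

The proof below follows Ha's argument, with the four cases treated together.

**Proposition 5.2** ([3, Props. 5.2 and 5.3]). *Let $P$ be a set from the table.*

*(i) Suppose that $F$ is $K$-convex, and that $DF(x,d)$ exists and lies in $P$ for every admissible $d\ne0$. Then the corresponding conclusion holds globally.*

*(ii) Suppose that $\dim X<\infty$, $\operatorname{dom}F=X$, and $DF(x,d)$ exists and lies in $P$ for every unit vector $d$. Suppose also that, whenever $t_i\downarrow0$ and unit vectors $d_i$ converge to $d$,*
$$DF(x,d)\preceq_l\frac{F(x+t_id_i)-F(x)}{t_i}$$
*holds along a subsequence. Then the corresponding conclusion holds locally.*

*Proof.* In each row, $P+K\subset P$ and $tP=P$ for $t>0$. Each conclusion follows once
$$F(x')-F(x)\subset P \tag{4}$$
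is known for the relevant points $x'\ne x$.

(i) The domain of $F$ is convex, so $d=x'-x$ is admissible. Lemma 4.1 gives $F(x')-F(x)\subset DF(x,d)+K\subset P$.

(ii) Otherwise (4) fails at points $x_i=x+t_id_i$ with $t_i\downarrow0$ and $\|d_i\|=1$. Since the unit sphere is compact, we may assume that $d_i\to d$. Along a subsequence, $F(x_i)-F(x)\subset t_i(DF(x,d)+K)\subset P$, a contradiction. □
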